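# Sharp Step-Size Conditions for Solving Systems of Variational Inequalities in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kassay, Reich and Sabach proved that a Bregman hybrid method solves finite systems of monotone hemicontinuous variational inequalities, for all errors tending to zero, if the step sizes stay bounded away from zero. We determine exactly which step sizes can be allowed in this theorem. For the class of $q$-convex and $p$-smooth Legendre functions, the answer is the divergence of a series with exponent $\min\{q,p/(p-1)\}$. We also find the exact condition for the whole class of functions in their theorem, and for the squared norm of each $L_r$ space, $1<r<\infty$. The necessity proofs use the errors which the theorem permits.

## 1. Introduction

Let $K_1,\dots,K_N$ be nonempty, closed and convex subsets of a real reflexive Banach space $X\ne\{0\}$, and let $A_i:K_i\to X^*$ be monotone and hemicontinuous. Consider the system

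$$\text{find } \bar x\in K:=\bigcap_i K_i \text{ with } \langle A_i\bar x,y-\bar x\rangle\ge0\quad \forall y\in K_i,\ i=1,\dots,N. \tag{1.1}$$

We write $V_i$ for the solution set of the $i$-th inequality and assume that $V:=\bigcap_iV_i\neq\emptyset$.

Kassay, Reich and Sabach [8, Theorems 4 and 5], building on [13], solve (1.1) by a hybrid method based on a Legendre function $f$. At time $n$ the method evaluates the $i$-th resolvent with step size $\lambda_n^i>0$, at a point perturbed by an error $e_n^i\to0$. They obtain strong convergence when $\liminf_n\lambda^i_n>0$ for every $i$. Our aim is to find out how far this hypothesis can be weakened while the rest of their statement is kept.

Call a finite interval $I\subset\mathbb N$ *$\delta$-complete* if for each $i$ there is $n\in I$ with $\lambda_n^i\ge\delta$. We consider the following conditions on the array $\lambda=(\lambda_n^i)$.

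- $(W_s)$, $2\le s<\infty$: for some $\delta>0$ there are pairwise disjoint $\delta$-complete intervals $I_k$ with $\sum_k|I_k|^{1-s}=\infty$.
- $(W_\infty)$: for some $\delta>0$ there are infinitely many $\delta$-complete intervals of the same length.

These conditions become more restrictive as $s$ grows. Within the class of functions admitted in [8], we prove the following.

1. The convergence theorem holds for all spaces and functions if and only if $(W_\infty)$ holds.
2. It holds for all $q$-convex and $p$-smooth functions, $1<p\le2\le q<\infty$, if and only if $(W_s)$ holds with $s=\min\{q,p/(p-1)\}$. Thus only the better of the two moduli matters.
3. On a space of dimension at least $N$, no function allows a condition weaker than $(W_2)$.
4. In dimension at least $N$, $(W_2)$ is the exact condition for $f=\frac12\|\cdot\|^2$ on $L_r$, $1<r<\infty$. After renorming, the same is true of every superreflexive Köthe function space, whatever its type and cotype.

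The counterexamples for the first two assertions use the equations $x^1=\dots=x^N=1$ in $\mathbb R^N$. All of the difficulty lies in the choice of the norm. The counterexamples for all four assertions involve nonzero errors, and we do not determine the exact condition for error-free computations (but see Example 2).

The hybrid method goes back to Haugazeau [7] and to Solodov and Svaiter [16]. Bauschke and Combettes [2, 3] allow each operator to be used only once in every window of a fixed length. The survey [6, Theorem 5.3] assumes step sizes bounded away from zero. Random activation in Hilbert space is studied in [10], and lower bounds on the rate of convergence in [12].

Condition $(W_2)$ is the quasi-cyclic rule, known to be sufficient for several relaxation and projection methods [1, 17, 18]. Series of this kind, with an exponent tied to the degree of convexity, are due to Tseng and Bertsekas [18], and the estimate (3.1) below follows their idea. The main contributions here are the converse statements, the sharp role of smoothness, and the result for function spaces. We know of no earlier necessary and sufficient condition for the algorithms of [8].

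Section 2 contains preliminaries, and Section 3 the sufficient conditions. Section 4 gives a necessary condition which applies to every function. In Section 5 we construct the extremal norms and prove the main theorem. Section 6 treats particular spaces.

## 2. Preliminaries

We put $r'=r/(r-1)$. The letter $C$ denotes positive constants which may change from line to line. In $\mathbb R^N$ the standard basis is $\mathbf e_1,\dots,\mathbf e_N$, and $\mathbf 1=\sum_i\mathbf e_i$.

**2.1. Facts about functions.** We call $f:X\to\mathbb R$ *admissible* if it satisfies the hypotheses of [8, Theorem 5]. That is, $f$ is a supercoercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, and $\nabla f^*$ is bounded on bounded sets. Then $\nabla f^*=(\nabla f)^{-1}$, and $f^*$ is finite, strictly convex, Gâteaux differentiable and supercoercive.

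The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$, and $\operatorname{proj}^f_E(x)$ is the minimizer of $D_f(\cdot,x)$ over a closed convex set $E\neq\emptyset$. For bounded sequences,

$$\|\nabla f(y_n)-\nabla f(x_n)\|_*\to0\ \Longrightarrow\ D_f(y_n,x_n)\to0\ \Longrightarrow\ \|y_n-x_n\|\to0. \tag{2.1}$$

The first implication follows from $D_f(y,x)\le\langle\nabla f(y)-\nabla f(x),y-x\rangle$. The second is [8, Proposition 2].

Let $1<p\le2\le q<\infty$. We call $f$ *$q$-convex* if $\|x-y\|^q\le CD_f(y,x)$ on each bounded set. We call it *$p$-smooth* if $\|\nabla f(x)-\nabla f(y)\|_*\le C\|x-y\|^{p-1}$ on each bounded set. The constants may depend on the set. Both properties become weaker as the exponent moves away from $2$.

If $X$ is uniformly convex and uniformly smooth, then $f=\frac12\|\cdot\|^2$ is admissible [8, Section 6.1], and $\nabla f$ is the duality mapping $J$. This $f$ is $q$-convex if the modulus of convexity of $X$ has power type $q$, and $p$-smooth if the modulus of smoothness has power type $p$ [19]. For unit vectors $u,v$ and $r,t\ge0$,

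$$D_f(tv,ru)=\tfrac12(r-t)^2+rt\,\big(1-\langle Ju,v\rangle\big). \tag{2.2}$$

**2.2. Facts about the algorithms.** Let $B_i=A_i+N_{K_i}$, where $N_{K_i}$ is the normal cone. This mapping is maximal monotone and its zero set is $V_i$ [14]. Given $x_0\in K$, put

$$\begin{cases}
z_n^i=x_n+e_n^i,\qquad y_n^i=(\nabla f+\lambda_n^iB_i)^{-1}\nabla f(z_n^i),\\
C_n^i=\{u\in Y: D_f(u,y_n^i)\le D_f(u,z_n^i)\},\qquad C_n=\bigcap_iC_n^i,\\
Q_n=\{u\in Y:\langle\nabla f(x_0)-\nabla f(x_n),u-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0).
\end{cases}\tag{2.3}$$

The choices $Y=X$ and $Y=K$ give Algorithms (5.2) and (5.5) of [8]. In our counterexamples $K_i=X$ for all $i$, so the two algorithms coincide.

We call $\lambda$ *valid for $(X,f)$* if both algorithms converge strongly to $\operatorname{proj}^f_V(x_0)$ for every system (1.1) with $V\ne\emptyset$, every $x_0\in K$ and all errors $e_n^i\to0$. A *subarray* of $\lambda$ is obtained by retaining some of the rows $(\lambda^i_n)_{n\in\mathbb N}$.

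The following facts need no lower bound on the step sizes.

**Proposition 1** (cf. [8, Lemmata 1–3 and their proofs]). *Let $f$ be admissible, $\lambda_n^i>0$ and $e_n^i\to0$. The sequence (2.3) is well defined and bounded, $V\subset Q_n$, and $D_f(x_n,x_0)$ increases to a finite limit. Moreover,*

$$\sum_nD_f(x_{n+1},x_n)<\infty,\qquad y_n^i-x_n\to0,\qquad \nabla f(y_n^i)-\nabla f(z_n^i)\to0 .$$

## 3. Sufficient Conditions

Let $2\le s<\infty$. We say that $f$ has *property $(D_s)$* if there is a mapping $\pi$ from $X$ into a normed space such that:

- $\|\pi x-\pi y\|^s\le CD_f(y,x)$ on each bounded set;
- for bounded sequences, $\|\pi x_n-\pi y_n\|\to0$ implies $\|x_n-y_n\|\to0$.

**Lemma 1.** *Let $f$ be admissible. If $f$ is $q$-convex, it has $(D_q)$. If $f$ is $p$-smooth, it has $(D_{p'})$.*

*Proof.* In the first case let $\pi$ be the identity. In the second let $\pi=\nabla f$, so that the second requirement follows from (2.1). Let $x,y$ range over a bounded set and put $g=\|\nabla f(y)-\nabla f(x)\|_*$. Choose $L$ such that $g\le2L$ and $D_f(y-tu,y)\le Lt^p$ whenever $\|u\|=1$ and $0\le t\le1$. Then

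$$0\le D_f(y-tu,x)\le D_f(y,x)+Lt^p-t\langle\nabla f(y)-\nabla f(x),u\rangle .$$

Optimizing over $u$ and taking $t=(g/2L)^{1/(p-1)}$ gives $D_f(y,x)\ge tg/2$. Hence $g^{p'}\le CD_f(y,x)$. ∎

**Theorem 1.** *Let $f$ be admissible. Suppose that either $s=\infty$, or $s<\infty$ and $f$ has $(D_s)$. If every subarray of $\lambda$ with at most $\dim X$ rows satisfies $(W_s)$, then $\lambda$ is valid for $(X,f)$.*

*Proof.* Put $r=\lim_nD_f(x_n,x_0)$ and $S=\{u:D_f(u,x_0)\le r\}$. This set is closed and convex, and it contains every $x_n$.

Let $M$ be a set of at most $\dim X$ indices. Take $\delta$ and intervals $I_k$ as in $(W_s)$ for the corresponding subarray. If $s<\infty$, let $\Delta_k$ be the diameter of $\{\pi x_n:n\in I_k\}$. Hölder's inequality gives

$$|I_k|^{1-s}\Delta_k^s\le C\sum_{n\in I_k}D_f(x_{n+1},x_n). \tag{3.1}$$

The right-hand sides are summable, so $\liminf_k\Delta_k=0$. Hence, along a subsequence, the diameter of $\{x_n:n\in I_k\}$ tends to zero. For $s=\infty$ the same conclusion follows from $x_{n+1}-x_n\to0$.

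For $i\in M$ choose $n(k,i)\in I_k$ with $\lambda^i_{n(k,i)}\ge\delta$. Along a further subsequence, the points $x_{n(k,i)}$ converge weakly to a limit $v\in S$ which does not depend on $i$. By Proposition 1, along $n=n(k,i)$ we have $y_n^i\rightharpoonup v$ and

$$B_iy_n^i\ni\big(\nabla f(z_n^i)-\nabla f(y_n^i)\big)/\lambda_n^i\to0 .$$

Maximal monotonicity yields $v\in V_i$. Thus $S$ meets $\bigcap_{i\in M}V_i$.

If $\dim X\ge N$, this says that $S\cap V\ne\emptyset$. If $\dim X=d<N$, any $d+1$ of the convex sets $S,V_1,\dots,V_N$ have a common point, and Helly's theorem again gives $S\cap V\neq\emptyset$.

So $\bar x=\operatorname{proj}^f_V(x_0)$ belongs to $S$. Since $\bar x\in Q_n$, the three point identity gives

$$D_f(\bar x,x_n)\le D_f(\bar x,x_0)-D_f(x_n,x_0)\le r-D_f(x_n,x_0)\to0 .$$

By (2.1), $x_n\to\bar x$. ∎

## 4. A Necessary Condition for Every Legendre Function

We begin with two lemmata which are also used in Section 5. The first shows that, when $(W_s)$ fails, the equations can take turns in having small step sizes, with long overlaps between consecutive turns.

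**Lemma 2.** *Suppose that $\lambda$ fails $(W_s)$, where $2\le s\le\infty$. Then there are indices $i_0,i_1,\dots$ and finite intervals $P_1<P_2<\cdots$ of positive integers such that:*

*(i) $|P_k|\to\infty$, and $\sum_k|P_k|^{1-s}<\infty$ if $s<\infty$;*

*(ii) $\max\{\lambda_n^{i_k}:\min P_k\le n\le\max P_{k+1}\}\to0$ as $k\to\infty$.*

*Proof.* Suppose that $s<\infty$. Let $\Sigma(\delta,T)$ be the supremum of $\sum|I|^{1-s}$ over all finite disjoint families of $\delta$-complete intervals in $[T,\infty)$. Then $\Sigma(\delta,T)\to0$ as $T\to\infty$, since otherwise we could concatenate such families and obtain $(W_s)$. Choose $T_1<T_2<\cdots$ with $\Sigma(1/j,T_j)\le2^{-j}$. If $s=\infty$, choose the $T_j$ so that $[T_j,\infty)$ contains no $(1/j)$-complete interval of length at most $j$.

For $T_j\le n<T_{j+1}$ put $j(n)=j$. Let $L(n)$ be the largest integer $L\in[0,n]$ such that $[n,n+L)$ is not $(1/j)$-complete. In both cases $L(n)\to\infty$. Take $n_0$ such that $L(n)\ge2$ for all $n\ge n_0$, and define

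$$m_k=\lfloor L(n_k)/2\rfloor,\qquad n_{k+1}=n_k+m_k,\qquad P_k=\big[n_k,\ n_k+\min\{m_{k-1},m_k\}\big).$$

There is an index $i_k$ with $\lambda_n^{i_k}<1/j(n_k)$ throughout $[n_k,n_k+2m_k)$. This proves (ii), and clearly $|P_k|\to\infty$.

It remains to show that $\sum_k m_k^{1-s}<\infty$ when $s<\infty$. If $L(n_k)=n_k$, then $m_k\ge n_k/3$ and $n_{k+1}\ge4n_k/3$. These terms are therefore dominated by a geometric series.

For every other $k$, the interval $U_k=[n_k,n_k+L(n_k)]$ is $(1/j(n_k))$-complete and has at most $4m_k$ elements. Fix $j$ and consider the finitely many such $k$ with $j(n_k)=j$. As in Vitali's covering lemma, go through them in order of increasing $m_k$, and select $U_k$ if it is disjoint from the intervals already selected.

Each $U_k$ meets a selected $U_l$ with $m_l\le m_k$. Assign $k$ to one such $l$, and note that $|n_k-n_l|\le4m_k$. For each integer $t\ge0$, at most $17$ of the indices assigned to $l$ satisfy $2^tm_l\le m_k<2^{t+1}m_l$. Indeed, the corresponding $n_k$ are $2^tm_l$-separated and lie within $8\cdot2^tm_l$ of $n_l$. Consequently,

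$$\sum_km_k^{1-s}\le C\sum_{l\text{ selected}}|U_l|^{1-s}\le C2^{-j},$$

with $C$ depending only on $s$. Summing over $j$ completes the proof. ∎

We say that $i_{k-1}$ and $i_k$ are *on duty* at the times $n\in P_k$, and that $i_k$ is on duty between $P_k$ and $P_{k+1}$. By (ii), $\lambda_n^i\to0$ as $n\to\infty$ along the pairs $(n,i)$ with $i$ on duty. We may always discard finitely many of the $P_k$ and renumber the rest.

Now fix an admissible $f$, a point $x_0\in X$, linearly independent $a_1,\dots,a_N\in X^*$, and $b\in\mathbb R^N$. Put

$$K_i=X,\qquad g^i(x)=b^i-\langle a_i,x\rangle,\qquad A_ix=-g^i(x)\,a_i. \tag{4.1}$$

These mappings are affine and monotone, and $V=\{x:g^i(x)=0\text{ for all }i\}\ne\emptyset$. For $w\in\mathbb R^N$ define

$$h(w)=f^*\Big(\nabla f(x_0)+\sum_iw^ia_i\Big),\qquad x[w]=\nabla f^*\Big(\nabla f(x_0)+\sum_iw^ia_i\Big).$$

The function $h$ is strictly convex, supercoercive and of class $C^1$, with $\partial_ih(w)=\langle a_i,x[w]\rangle$.

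**Lemma 3.** *Let $(w_n)_{n\ge1}$ be a bounded sequence in $[0,\infty)^N$, and put $x_n=x[w_n]$. Suppose that, for every $i$ and every $n\ge1$:*

*(a) $g^i(x_n)>0$;*

*(b) $\langle\nabla f(x_n)-\nabla f(x_0),x_{n+1}-x_n\rangle\ge0$.*

*Suppose also that, for every $i$:*

*(c) $\min\{\lambda_n^i,1\}\,g^i(x_{n+1})\to0$.*

*Then there are errors $e_n^i\to0$ for which (2.3), applied to (4.1), generates $(x_n)$.*

*Proof.* Fix $i$ and $n\ge0$, and write $\gamma_n=g^i(x_{n+1})$. Put

$$F_n(t)=D_f\big(x_{n+1},x[w_{n+1}+t\mathbf e_i]\big)=h(w_{n+1}+t\mathbf e_i)-h(w_{n+1})-t\,\partial_ih(w_{n+1}).$$

This function is strictly convex and attains its minimum $0$ at $t=0$. For $t\ge0$ let $t^-\le0$ be the point with $F_n(t^-)=F_n(t)$. It depends continuously on $t$. By (a) and the intermediate value theorem, there is $t_n>0$ with

$$t_n-t_n^-=\lambda_n^i\big(\gamma_n-F_n'(t_n)\big). \tag{4.2}$$

Put $y_n^i=x[w_{n+1}+t_n\mathbf e_i]$, $z_n^i=x[w_{n+1}+t_n^-\mathbf e_i]$ and $e_n^i=z_n^i-x_n$. Since $g^i(y_n^i)=\gamma_n-F_n'(t_n)$, equation (4.2) says that

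$$\nabla f(y_n^i)+\lambda_n^iA_iy_n^i=\nabla f(z_n^i).$$

The function $u\mapsto D_f(u,y_n^i)-D_f(u,z_n^i)$ is affine, has gradient $-(t_n-t_n^-)a_i$, and vanishes at $x_{n+1}$. Therefore

$$C_n^i=\{u:\langle a_i,u-x_{n+1}\rangle\ge0\}.$$

Because $w_{n+1}$ has nonnegative entries, $x_{n+1}=\operatorname{proj}^f_{C_n}(x_0)$. Also $x_{n+1}\in Q_n$, by (b) and the fact that $Q_0=X$. Hence $x_{n+1}$ is the next iterate.

It remains to check that $e_n^i\to0$. By compactness, $\inf_nF_n'(\tau)>0$ and $\inf_nF_n(-\tau)>0$ for each $\tau>0$. From (4.2) we have $t_n\le\lambda_n^i\gamma_n$ and $F_n'(t_n)\le\gamma_n$. If $t_n\ge\tau$ along a subsequence, then both $\lambda_n^i\gamma_n$ and $\gamma_n$ would stay away from zero along it, contrary to (c). So $t_n\to0$.

Next, $F_n(t_n^-)=F_n(t_n)\le t_n\gamma_n\to0$, and so $t_n^-\to0$. By (2.1), $z_n^i-x_{n+1}\to0$. Finally, (b) gives

$$D_f(x_{n+1},x_n)\le D_f(x_{n+1},x_0)-D_f(x_n,x_0).$$

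Since $(x_n)$ is bounded, the left-hand sides are summable. Thus $x_{n+1}-x_n\to0$ and $e_n^i\to0$. ∎

**Theorem 2.** *Let $f$ be any admissible function on $X$, and let $x_0\in X$. Suppose that some subarray of $\lambda$ with at most $\dim X$ rows fails $(W_2)$. Then there are a solvable system of affine monotone equations and errors $e_n^i\to0$ for which (2.3) has no weak cluster point in $V$. In particular, $\lambda$ is not valid for $(X,f)$.*

*Proof.* We set $A_i=0$ for the rows outside the subarray. This reduces the proof to the case where $N\le\dim X$ and $\lambda$ itself fails $(W_2)$. Choose independent $a_i$ and take $b=\nabla h(\mathbf 1)$ in (4.1). For $g\in\mathbb R^N$ put

$$\Psi(g)=h^*(b)-h^*(b-g),\qquad w(g)=\nabla\Psi(g)=\nabla h^*(b-g).$$

The function $\Psi$ is concave and of class $C^1$, and $w(0)=\mathbf 1$. Moreover $g^i(x[w(g)])=g^i$.

Write $|g|=\sum_i|g^i|$. Choose $\eta>0$ such that $w(g)\in[\frac12,2]^N$ on $\Gamma=\{g\in[0,\infty)^N:|g|\le\eta\}$. On $\Gamma$ we then have

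$$|g|/2\le\Psi(g)\le2|g|. \tag{4.3}$$

Apply Lemma 2 with $s=2$. We may assume that $|P_k|\ge32$ for all $k$. Let

$$v_k=\Big(1-\frac1{k+2}\Big)\mathbf e_{i_k}+\frac1{(k+2)N}\,\mathbf 1 .$$

We define vectors $g_n$ and put $w_n=w(g_n)$. Start with $g_1=\eta v_0/16$, and let $g_{n+1}=g_n$ whenever $n$ belongs to none of the $P_k$.

Suppose that $g_n=\rho v_{k-1}$, with $\rho>0$, at the first time in $P_k$. Put $\ell=|P_k|$, and for $n\in P_k$ define

$$g_{n+1}=g_n+\frac\rho\ell\,(\kappa_nv_k-v_{k-1}),\qquad \kappa_n=\frac{\langle w_n,v_{k-1}\rangle}{\langle w_n,v_k\rangle}.$$

As long as $g_n\in\Gamma$, we have $\kappa_n\in[\frac14,4]$. Hence all these vectors have positive entries and satisfy $|g_{n+1}|\le4\rho$. After $\ell$ steps we reach a positive multiple of $v_k$.

By construction $\langle w_n,g_{n+1}-g_n\rangle=0$, so $\Psi(g_n)$ is nonincreasing. By (4.3), $\rho\le2\Psi(g_1)\le\eta/4$. It follows by induction that the sequence never leaves $\Gamma$.

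For $n\in P_k$, concavity gives

$$0\le\Psi(g_n)-\Psi(g_{n+1})\le\langle w_{n+1},g_n-g_{n+1}\rangle=\frac\rho\ell\,\langle w_{n+1},v_k\rangle(\kappa_{n+1}-\kappa_n),$$

where $\kappa_{n+1}$ is formed with the same $v_{k-1}$ and $v_k$. Thus $\kappa_{n+1}\ge\kappa_n$, and telescoping shows that the total decrease of $\Psi$ during $P_k$ is at most $8\rho/\ell$. Since $\rho$ is at most twice the value of $\Psi$ at the start of $P_k$,

$$\inf_n\Psi(g_n)\ge\Psi(g_1)\prod_k\big(1-16/|P_k|\big)>0. \tag{4.4}$$

Put $x_n=x[w_n]$. Condition (a) of Lemma 3 holds, and (b) holds with equality. If $i$ is not on duty at time $n\in[\min P_k,\min P_{k+1})$, then $g_{n+1}^i\le\eta/(k+1)$. Together with Lemma 2(ii), this gives (c).

So the algorithm generates $(x_n)$. By (4.3) and (4.4), $\sum_ig^i(x_n)$ stays bounded away from zero, which excludes weak cluster points in $V$. ∎

## 5. The Exact Condition for Classes of Legendre Functions

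In the preceding proof, passing from one equation to the next in $\ell$ steps costs $O(1/\ell)$. We now construct norms for which the cost is $O(\ell^{1-s})$, the least that (3.1) allows. Their unit spheres consist, at every scale, of nearly flat pieces and nearly sharp corners. The construction is a quantitative version of the classical one of a set which meets every interval, as does its complement, in positive measure (see [15]).

**Lemma 4.** *Let $(\omega_j)_{j\ge1}$ be positive and nonincreasing, with $\sum_j\omega_j\le1/8$. There is an even, strictly convex $C^1$ function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and the following properties.*

*(i) For each $j\ge1$ there is a partition $(t_l)$ of $[0,1]$ with at most $4\cdot20^j$ points such that, with $C$ independent of $j$,*

$$\sum_l(t_l-t_{l-1})\big(\phi'(t_l)-\phi'(t_{l-1})\big)\le C\,20^{-j}\sum_{k>j}\omega_k .$$

*(ii) If $\omega_j$ is a constant multiple of $20^{-j(s-2)}$, where $2<s<\infty$, then on each bounded set*

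$$C^{-1}|t-\tau|^{s-1}\le|\phi'(t)-\phi'(\tau)|\le C|t-\tau|^{s'-1}.$$

*Proof.* Divide $[0,1]$ into *$j$-cells* of length $20^{-j}$, and put $\sigma_j=\omega_j20^{-j}$. Let $\chi_0=0$. To obtain $\chi_j$, overwrite $\chi_{j-1}$ at the beginning of every $j$-cell: by $0$ on an interval of length $\sigma_j$, and by $1$ on the next interval of the same length. Stage $j$ affects a set of measure $2\omega_j$, so $\chi=\lim_j\chi_j$ exists almost everywhere.

An interval of length $\sigma_j$ meets at most $\sigma_j20^k+2$ of the $k$-cells. The part of it which is overwritten after stage $j$ therefore has measure at most

$$\sum_{k>j}(\sigma_j20^k+2)\,2\sigma_k\le\sigma_j\Big(\frac14+\frac4{19}\Big)<\frac{\sigma_j}2 .$$

Put $\beta(t)=\int_0^t\chi$ and $\alpha(t)=t-\beta(t)$. We have shown that both functions increase by at least $\sigma_j/2$ across every $j$-cell. In particular, they are continuous and strictly increasing.

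Define $\phi'$ on $[0,1]$ by $\phi'(\alpha(t)/\alpha(1))=\beta(t)$. Extend it with slope one to $[1,\infty)$, and then as an odd function. Let $\phi$ be its primitive with $\phi(0)=0$.

To prove (i), take the endpoints of the $j$-cells and of all the intervals written at stages $1,\dots,j$. There are at most $4\cdot20^j$ such points. On each of the resulting intervals $I$, the function $\chi_j$ is constant. Hence one of the increments $\Delta_I\alpha$, $\Delta_I\beta$ is at most the measure of $I\cap\{\chi\ne\chi_j\}$, while the other is at most $20^{-j}$. Therefore

$$\sum_I\Delta_I\alpha\,\Delta_I\beta\le20^{-j}\sum_{k>j}2\omega_k .$$

The image of this partition under $\alpha/\alpha(1)$ satisfies (i).

To prove (ii), note that every interval $I\subset[0,1]$ contains a $j$-cell, $j\ge1$, with $20^{-j}\ge|I|/40$. Consequently,

$$\min\{\Delta_I\alpha,\Delta_I\beta\}\ge C^{-1}|I|^{s-1}=C^{-1}(\Delta_I\alpha+\Delta_I\beta)^{s-1}.$$

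Since $s'-1=1/(s-1)$, both inequalities hold on $[0,1]$. They extend to bounded sets by splitting intervals at $-1$, $0$ and $1$. ∎

Let $N\ge2$ and $\Phi(x)=\sum_i\phi(x^i)$. Give $\mathbb R^N$ the norm $\|\cdot\|_\phi$ whose unit ball is $\{\Phi\le(N-1)\phi(1)\}$. This norm is smooth and strictly convex, so $f_\phi=\frac12\|\cdot\|_\phi^2$ is admissible. For unit vectors $u$ and $v$,

$$Ju=\frac{\nabla\Phi(u)}{\langle\nabla\Phi(u),u\rangle},\qquad 1-\langle Ju,v\rangle=\frac{D_\Phi(v,u)}{\langle\nabla\Phi(u),u\rangle}. \tag{5.1}$$

The denominator is bounded and bounded away from zero.

**Lemma 5.** *In the situation of Lemma 4(ii), $f_\phi$ is $s$-convex and $s'$-smooth.*

*Proof.* By (5.1), on the unit sphere we have $\|u-v\|^s\le C(1-\langle Ju,v\rangle)$ and $\|Ju-Jv\|_*\le C\|u-v\|^{s'-1}$. Let $x=ru$ and $y=tv$, where $0\le r\le t$ range over a bounded set. Then

$$\|x-y\|\le(t-r)+r\|u-v\|,\qquad r\|u-v\|\le2\|x-y\| .$$

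By (2.2), both $D_{f_\phi}(x,y)$ and $D_{f_\phi}(y,x)$ are at least $\frac12(t-r)^2+C^{-1}r^2\|u-v\|^s$. Since $s\ge2$, this gives $s$-convexity. Also,

$$\|Jx-Jy\|_*\le(t-r)+Cr^{2-s'}\big(r\|u-v\|\big)^{s'-1}\le C\|x-y\|^{s'-1}.\qquad∎$$

**Theorem 3.** *Let $N\ge2$.*

*(i) For each $s\in(2,\infty)$ there is a norm on $\mathbb R^N$ for which $f=\frac12\|\cdot\|^2$ is admissible, $s$-convex and $s'$-smooth, and for which an array is valid if and only if it satisfies $(W_s)$.*

*(ii) If $\lambda$ fails $(W_\infty)$, there is a smooth and strictly convex norm on $\mathbb R^N$ such that $\lambda$ is not valid for $f=\frac12\|\cdot\|^2$.*

*In both cases, failure occurs for $A_ix=(x^i-1)\mathbf e_i$ and $x_0=0$, with suitable errors tending to zero.*

*Proof.* For (i), let $\omega_j$ be a small multiple of $20^{-j(s-2)}$ and use $\|\cdot\|_\phi$. Sufficiency follows from Lemmata 1 and 5 and Theorem 1. We prove necessity in (i) together with (ii), in which case we put $s=\infty$.

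Let $\lambda$ fail $(W_s)$ and apply Lemma 2. We may assume that $|P_k|\ge160$. Let $j_k\ge1$ be the largest integer with $8\cdot20^{j_k}\le|P_k|$. In case (ii), the numbers $\nu_t=\#\{k:j_k<t\}$ are finite, and we take $\omega_t=2^{-t-3}/(1+\nu_t)$. In both cases,

$$\sum_k20^{-j_k}\sum_{t>j_k}\omega_t<\infty. \tag{5.2}$$

Indeed, in case (i) the $k$-th term is at most $C|P_k|^{1-s}$, and in case (ii) the sum is at most $\sum_t\nu_t\omega_t$.

The points $\mathbf 1-\mathbf e_i$ lie on the unit sphere. For $i\ne l$, the points $\mathbf 1-\mathbf e_i$ and $\mathbf 1-\mathbf e_l$ are joined on the sphere by the arc

$$\{u\in[0,1]^N:\ \phi(u^i)+\phi(u^l)=\phi(1),\ \ u^m=1\text{ for }m\ne i,l\}.$$

Along this arc $u^i$ increases from $0$ to $1$, while $u^l$ decreases from $1$ to $0$.

We define unit vectors $u_n$, starting from $u_1=\mathbf 1-\mathbf e_{i_0}$. During $P_k$, if $i_{k-1}\ne i_k$, we move along the arc from $\mathbf 1-\mathbf e_{i_{k-1}}$ to $\mathbf 1-\mathbf e_{i_k}$. Each step ends at the next point where one of the two moving coordinates belongs to the $j_k$-th partition of Lemma 4(i). This takes at most $|P_k|$ steps. At all other times we put $u_{n+1}=u_n$.

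Let $d_n=1-\langle Ju_n,u_{n+1}\rangle\ge0$. By (5.1),

$$d_n\le C\sum_i(u_{n+1}^i-u_n^i)\big(\phi'(u^i_{n+1})-\phi'(u^i_n)\big).$$

Refining a partition does not increase the sum in Lemma 4(i). Hence (5.2) gives $\sum_nd_n<\infty$. After discarding finitely many of the $P_k$, we may assume that $\sum_nd_n<1$. For $n\ge1$ put

$$r_n=(1-2^{-n})\prod_{m\ge n}(1-d_m),\qquad x_n=r_nu_n .$$

Then $0<r_n<1$ and $r_n\to1$.

We apply Lemma 3 with $x_0=0$, $a_i=\mathbf e_i$, $b=\mathbf 1$ and $w_n=r_nJu_n\in[0,\infty)^N$. Condition (a) holds because $x_n^i<1$. Condition (b) holds because

$$\langle Ju_n,x_{n+1}-x_n\rangle=r_{n+1}(1-d_n)-r_n\ge0 .$$

If $i$ is not on duty at time $n\ge\min P_1$, then $u_{n+1}^i=1$, so $g^i(x_{n+1})=1-r_{n+1}\to0$. With Lemma 2(ii), this gives (c).

Thus the algorithm generates $(x_n)$. But $V=\{\mathbf 1\}$ and $\|x_n\|_\phi<1<\|\mathbf 1\|_\phi$. ∎

We can now state the main result.

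**Theorem 4.** *Let $N\ge1$, and let $\lambda$ be an array of positive step sizes with $N$ rows.*

*(i) The array is valid for every reflexive $X$ and every admissible $f$ if and only if it satisfies $(W_\infty)$.*

*(ii) Let $1<p\le2\le q<\infty$ and $s=\min\{q,p'\}$. The array is valid for every reflexive $X$ and every admissible, $q$-convex and $p$-smooth $f$ if and only if it satisfies $(W_s)$.*

*Proof.* Sufficiency follows from Lemma 1 and Theorem 1. If $N=1$, all the conditions $(W_s)$ mean that $\limsup_n\lambda_n^1>0$. So when $N=1$ or $s=2$, necessity follows from Theorem 2 applied to Euclidean space. In the remaining cases it follows from Theorem 3, since an $s$-convex and $s'$-smooth function is $q$-convex and $p$-smooth. ∎

**Example 1.** Let $N=2$, $\theta>0$ and $t_k=\lfloor k^{1+\theta}\rfloor$. Put $\lambda^1_{t_k}=1$ for even $k$ and $\lambda^2_{t_k}=1$ for odd $k$. Let all other step sizes at time $n$ equal $1/\log(n+3)$.

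For fixed $\delta\le1$, a sufficiently late interval is $\delta$-complete exactly when it contains some $[t_k,t_{k+1}]$. Hence $(W_s)$ holds if and only if $\theta\le1/(s-1)$. For $\theta=1$ the array is valid in every Hilbert space. It is not valid in any of the planes of Theorem 3(i), although their moduli are of power type.

For the error-free proximal point method in Hilbert space, Brézis and Lions [4] showed that $\sum_n\lambda_n^2=\infty$ suffices for weak convergence. The next example shows that no such condition can serve for all admissible $f$ in (2.3), even without errors.

**Example 2.** Let $N=1$, and let $\lambda_n\to0$ be any positive sequence. Put $c_0=1$ and $c_{n+1}=\min\{c_n,\lambda_n\}^2/(4\lambda_n)$. Only finitely many $\lambda_n$ exceed any given positive number. So there is an increasing homeomorphism $G$ of $\mathbb R$ with $G(t)=t$ for $t\le0$ and $G(\lambda_n)\le c_{n+1}$ for all $n$.

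Define an admissible $f$ by $(f^*)'=G$. Take $K_1=\mathbb R$, $A_1x=\max\{-1,x-2\}$, $x_0=-1$ and $e_n^1=0$. Then $V=\{2\}$.

Suppose that $-1\le x_n\le-c_n$, and put $\mu=\min\{c_n,\lambda_n\}$. Then $y_n^1=G(x_n+\lambda_n)\le1$, and

$$x_n<x_{n+1}=\frac1{\lambda_n}\int_{x_n}^{x_n+\lambda_n}G\le-\frac{\mu^2}{2\lambda_n}+G(\lambda_n)\le-c_{n+1}.$$

By induction, every iterate is negative.

## 6. Particular Cases

**6.1. Hilbert spaces and $L_r$ spaces.** Lemma 1 and Theorems 1 and 2 give the following result for a single function.

**Corollary 1.** *Let $f$ be admissible with property $(D_2)$, as is the case if $f$ is $2$-convex or $2$-smooth. Then $\lambda$ is valid for $(X,f)$ if and only if every subarray with at most $\dim X$ rows satisfies $(W_2)$.*

This applies to $\frac12\|\cdot\|^2$ on Hilbert spaces and on $L_r$, $1<r<\infty$, where the function is $2$-convex for $r\le2$ and $2$-smooth for $r\ge2$. In particular, the exact condition does not depend on $r$.

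**6.2. Köthe function spaces.** For $L_p(L_q)$ with $p<2<q$, Theorem 4 only provides the exponent $\min\{q,p'\}>2$. We show that the exact exponent for this space is nevertheless $2$.

Let $X$ be a Köthe function space over a $\sigma$-finite measure $\mu$. Assume that, for some $1<p\le2\le q<\infty$, it is $p$-convex and $q$-concave *in the lattice sense*, with both constants equal to one. The first condition means that

$$\big\|(|x|^p+|y|^p)^{1/p}\big\|\le\big(\|x\|^p+\|y\|^p\big)^{1/p},$$

and the second is the reverse inequality with $q$ in place of $p$.

We use the following facts from [9, Sections 1.b, 1.d and 1.f]. Such a space is uniformly convex and uniformly smooth. Its dual is its Köthe dual, which is lattice $q'$-convex with constant one. Every superreflexive Köthe function space has an equivalent lattice norm of this kind.

The mapping $\pi$ below is the one used by Odell and Schlumprecht [11] and Chaatit [5] to construct uniform homeomorphisms between unit spheres. We need a two-sided quadratic estimate for it.

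**Theorem 5.** *Let $X$ be as above, $f=\frac12\|\cdot\|^2$ and $\pi x=\operatorname{sgn}(x)\sqrt{x\,Jx}\in L_2(\mu)$. Then, for all $x,y\in X$,*

$$C^{-1}\|\pi x-\pi y\|_2^2\le D_f(y,x)\le2\|\pi x-\pi y\|_2^2, \tag{6.1}$$

*where $C$ depends only on $p$ and $q$. Consequently, $\lambda$ is valid for $(X,f)$ if and only if every subarray with at most $\dim X$ rows satisfies $(W_2)$.*

*Proof.* Uniqueness of norming functionals, in $X$ and in $X^*$, shows that $x$ and $Jx$ have the same sign almost everywhere. The mapping $\pi$ is positively homogeneous and $\|\pi x\|_2=\|x\|$. By (2.2), it suffices to prove (6.1) for unit vectors. Put $\xi=Jx$, $\eta=Jy$ and $d=D_f(y,x)=1-\langle\xi,y\rangle$.

Consider the probability measure $d\nu=x\xi\,d\mu$, and let $t=y/x$ on the support of $x$. For $\tau>0$, lattice $p$-convexity gives

$$\int(1+\tau|t|^p)^{1/p}\,d\nu=\int|\xi|\,(|x|^p+\tau|y|^p)^{1/p}\,d\mu\le(1+\tau)^{1/p}.$$

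Subtract $1$, divide by $\tau$ and let $\tau\downarrow0$. By Fatou's lemma, $\int|t|^p\,d\nu\le1$. We also have $\int t\,d\nu=1-d$.

For every real $t$,

$$\big(1-\sqrt{t_+}\big)^2\le C\big(|t|^p-1-p(t-1)\big).$$

Indeed, the right-hand side vanishes only at $t=1$, where its second derivative is positive, and it grows superlinearly. Hence the function $\zeta=\operatorname{sgn}(x)\sqrt{(y\xi)_+}$ satisfies

$$\|\pi x-\zeta\|_2^2=\int\big(1-\sqrt{t_+}\big)^2\,d\nu\le Cd .$$

Now repeat the argument in $X^*$, with the exponent $q'$, the measure $y\eta\,d\mu$ and the ratio $\xi/\eta$. This ratio also has mean $1-d$, and $\zeta=\operatorname{sgn}(y)\sqrt{(y\xi)_+}$. We obtain $\|\pi y-\zeta\|_2^2\le Cd$, and the left inequality in (6.1) follows.

For the right inequality, put $U=\int_{\{xy>0\}}(\xi y+\eta x)\,d\mu$. The arithmetic–geometric mean inequality gives $U\ge2\langle\pi x,\pi y\rangle$. Since $\int(|\xi y|+|\eta x|)\,d\mu\le2$, we have $\langle\xi,y\rangle+\langle\eta,x\rangle\ge2U-2$. Therefore

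$$d\le2-\langle\xi,y\rangle-\langle\eta,x\rangle\le4-4\langle\pi x,\pi y\rangle=2\|\pi x-\pi y\|_2^2 .$$

By (6.1) and (2.1), $f$ has property $(D_2)$, and Corollary 1 applies. ∎

Two questions remain open.

**Problem 1.** Does every superreflexive space carry an admissible function for which $(W_2)$ is sufficient?

**Problem 2.** For $q$-convex and $p$-smooth functions, which arrays give convergence when all the errors vanish?

## References

[1] Aleyner, A. and Reich, S.: Block-iterative algorithms for solving convex feasibility problems in Hilbert and in Banach spaces, *J. Math. Anal. Appl.* **343** (2008), 427–435.

[2] Bauschke, H. H. and Combettes, P. L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* **26** (2001), 248–264.

[3] Bauschke, H. H. and Combettes, P. L.: Construction of best Bregman approximations in reflexive Banach spaces, *Proc. Amer. Math. Soc.* **131** (2003), 3757–3766.

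[4] Brézis, H. and Lions, P.-L.: Produits infinis de résolvantes, *Israel J. Math.* **29** (1978), 329–345.

[5] Chaatit, F.: On uniform homeomorphisms of the unit spheres of certain Banach lattices, *Pacific J. Math.* **168** (1995), 11–31.

[6] Combettes, P. L.: The geometry of monotone operator splitting methods, *Acta Numer.* **33** (2024), 487–632.

[7] Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[8] Kassay, G., Reich, S. and Sabach, S.: Iterative methods for solving systems of variational inequalities in reflexive Banach spaces, *SIAM J. Optim.* **21** (2011), 1319–1344.

[9] Lindenstrauss, J. and Tzafriri, L.: Classical Banach Spaces II, *Springer*, Berlin, 1979.

[10] Madariaga, J. I.: An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891, 2026.

[11] Odell, E. and Schlumprecht, T.: The distortion problem, *Acta Math.* **173** (1994), 259–281.

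[12] Pang, C. H. J.: First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247, 2015.

[13] Reich, S. and Sabach, S.: Two strong convergence theorems for a proximal method in reflexive Banach spaces, *Numer. Funct. Anal. Optim.* **31** (2010), 22–44.

[14] Rockafellar, R. T.: On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* **149** (1970), 75–88.

[15] Rudin, W.: Well-distributed measurable sets, *Amer. Math. Monthly* **90** (1983), 41–42.

[16] Solodov, M. V. and Svaiter, B. F.: Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.* **87** (2000), 189–202.

[17] Tseng, P.: On the convergence of the products of firmly nonexpansive mappings, *SIAM J. Optim.* **2** (1992), 425–434.

[18] Tseng, P. and Bertsekas, D. P.: Relaxation methods for problems with strictly convex separable costs and linear constraints, *Math. Program.* **38** (1987), 303–321.

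[19] Xu, Z.-B. and Roach, G. F.: Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.* **157** (1991), 189–210.
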